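\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The cost of turning an inexact proximal operator into a gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of a convex function is a gradient, but its approximations usually are not. We study the cost of restoring this structure. Given evaluations of a map that is within $\epsilon$ of such an operator on $\RR^N$, $N\geq2$, we ask for a potential whose gradient is within $K\epsilon$ of the operator on a ball of radius $R$. Let $m\geq1$ be an integer and let $2m<K<2m+2$. For deterministic procedures that evaluate the potential one point at a time, without memory between calls, we prove that the optimal number of evaluations per call is
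\[
(R/\epsilon)^{1/(1-(1-1/N)^m)},
\]
up to constants depending on $N$ and $K$. The exponent jumps at every even value of $K$, and $K<2$ is impossible when $R/\epsilon$ is large. Randomized procedures that only estimate the gradient need at least of the order of $(R/\epsilon)^{(N-1)/m}$ evaluations. Both lower bounds hold even for firmly nonexpansive inputs. When the penalty is smooth and strongly convex with known constants, our procedure returns, on the ball, the exact proximal operator of a convex function.
\end{abstract}

\section{Introduction}

Every proximal operator derives from a potential. Moreau \cite{moreau} identified the proximal operators of convex functions with the nonexpansive gradients of convex functions, and Gribonval and Nikolova \cite{gn} showed that a convex potential still exists for non-convex penalties. An approximation produced by an inner solver or by a network has no reason to keep this structure. This paper studies how many evaluations of the approximation are needed to recover a potential, and how much accuracy is lost in doing so.

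\paragraph{Context of the paper.}
Let $\phi$ be proper, l.s.c.\ and convex on $\RR^N$, and write $\prox_\phi=\nabla\psi$. Lauga and Vaiter \cite{lv} compare six types of approximation $g$ of $\prox_\phi$ according to three criteria: the distance to $\prox_\phi$ (quality), Lipschitz continuity up to an additive slack (regularity), and the existence of fixed points near minimizers (admissibility). Their type (a) only assumes that $\Vert g-\prox_\phi\Vert_\infty\leq\epsilon$. Their type (d) is the gradient of a smooth approximation of $\psi$.

The quality bounds in \cite[Table 1]{lv} lead from the other types to type (a). The opposite direction would be useful. As observed at the end of \cite[Section 4.2]{lv}, an approximation with a convex potential is the exact proximal operator of another penalty, so the theory of exact algorithms becomes available. One could therefore try to improve the convergence results of \cite{lv} by first replacing $g$ with such an operator.

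A replacement of quality $\epsilon$ exists, namely $\prox_\phi$. The difficulty is to evaluate one. Computations made at different points see different samples of $g$, and they must all agree on a single potential.

\paragraph{Related works.}
Common denoisers have non-symmetric Jacobians and are not gradients \cite{rs}. In plug-and-play methods, a potential is therefore built into the architecture \cite{hlp,fbs} or promoted during training \cite{wei}. Firm nonexpansiveness can be learned without any potential \cite{bcn}. The approximation of type (f) in \cite{lv} is a gradient and its sharp quality is known \cite{cpv}, but it needs evaluations of $\phi$. Here only $g$ is available. Kerger et al.\ \cite{kmjb} make inexact first-order answers consistent with a convex function along one run of an algorithm. They use the history of the run, whereas we ask for a fixed operator.

Our model is that of local filters \cite{ss}. For scalar functions, filters that restore monotonicity or Lipschitz continuity can require exponentially many queries in the dimension \cite{ss,jr,glt}. In optimization, the closest lower bound is due to Kornowski and Shamir \cite{ks}. Under a translation invariance assumption, they show that efficient smoothing of Lipschitz functions loses a factor of about $\sqrt N$. We borrow from them the idea of imposing the required structure on the mean of a randomized output. These results do not concern the integrability of a vector field, and we know of no earlier query bound for that problem.

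Our lower bound repeatedly adds an undetectable error along a segment and then passes to a shorter segment. This pattern is that of the lower bounds for gradient clock synchronization \cite{fl,llw}. Our upper bound applies a shortest-path form of McShane's extension formula \cite{mcshane} on nested grids.

\paragraph{Contributions.}
We address the following question.
\begin{quote}
\textit{How many evaluations of $g$ does one need to evaluate a potential whose gradient has quality $K\epsilon$?}
\end{quote}
For $\mu<L$, let $\cS_{\mu,L}$ be the set of $\psi:\RR^N\to\RR$ such that $\psi-\frac\mu2\Vert\cdot\Vert^2$ and $\frac L2\Vert\cdot\Vert^2-\psi$ are convex. The potentials of convex penalties form the class $\cS_{0,1}$. Fix $0\leq\mu<L\leq1$ and $R\geq\epsilon>0$. A pair $(\psi,g)$ is \emph{valid} if $\psi\in\cS_{\mu,L}$ and $g$ is a Borel map with $\Vert g-\nabla\psi\Vert_\infty\leq\epsilon$.

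The procedures below know $N,\mu,L,R,\epsilon$. When called at $x\in\BB(0,R)$, they evaluate $g$ at no more than $q\geq1$ points of $\RR^N$, chosen adaptively. They keep no memory between calls, and only queries are counted.

\begin{definition}\label{def:det}
A \textbf{deterministic repair} with loss $K$ returns a number $\Psi^g(x)$. For every valid pair, $\Psi^g-\psi$ must be $K\epsilon$-Lipschitz on $\BB(0,R)$.
\end{definition}

If $\Psi^g$ is differentiable, this says that $\Vert\nabla\Psi^g-\prox_\phi\Vert\leq K\epsilon$ on the ball. The next definition allows Monte Carlo methods and does not ask for the values of the potential.

\begin{definition}\label{def:rand}
A \textbf{randomized repair} with loss $K$ returns a vector $A^g(x)$. Its queries and output are measurable functions of $x$, of a random seed and of the previous answers. For every valid pair, $\EE\Vert A^g(x)-\nabla\psi(x)\Vert^2\leq K^2\epsilon^2$ on $\BB(0,R)$, and $x\mapsto\EE A^g(x)$ is the gradient of a differentiable function $\Psi^g$ in the interior of the ball.
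\end{definition}

For an integer $m\geq1$, set
\begin{equation}
\nu=1-\frac1N,\qquad \alpha_m=\frac1{1-\nu^m}.
\end{equation}
Bernoulli's inequality gives $N/m\leq\alpha_m\leq1+(N-1)/m$.

\begin{theorem}\label{th:main}
Let $N\geq2$, $0\leq\mu<L\leq1$, and $2m<K<2m+2$ for an integer $m\geq1$. There are $C_1,C_2>0$, depending only on $N,K,\mu,L$, such that for all $R\geq\epsilon$ the least number $q^*$ of queries of a deterministic repair with loss $K$ satisfies
\[
C_1(R/\epsilon)^{\alpha_m}\leq q^*\leq C_2(R/\epsilon)^{\alpha_m}.
\]
\end{theorem}

This follows from Theorems \ref{th:lower} and \ref{th:upper}, which give more.
\begin{enumerate}[label=(\roman*)]
\item The lower bound holds for inputs that are $L$-Lipschitz and firmly nonexpansive. If $L<1$, they meet all three criteria of \cite{lv}, with zero slack.
\item Randomized repairs obey a lower bound with exponent $(N-1)/m\geq\alpha_m-1$.
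\item If $0<\mu<L<1$, the upper bound is attained by a repair whose gradient coincides on the ball with the proximal operator of a convex function.
\end{enumerate}
Table \ref{tab} lists the exponents. Section \ref{sec:cons} shows that no repair with a bounded number of queries has finite loss on all of $\RR^N$, and treats types (b), (c) and (e).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Loss} & \textbf{Deterministic (exact)} & \textbf{Same, $N=2$} & \textbf{Randomized (at least)}\\\hline
$K<2$ & \multicolumn{3}{c|}{no repair when $R/\epsilon$ is large}\\\hline
$2<K<4$ & $N$ & $2$ & $N-1$\\\hline
$4<K<6$ & $N^2/(2N-1)$ & $4/3$ & $(N-1)/2$\\\hline
$2m<K<2m+2$ & $\alpha_m$ & $2^m/(2^m-1)$ & $(N-1)/m$\\\hline
\end{tabular}
\caption{Exponent of $R/\epsilon$ in the number of queries per call, for $N\geq2$.}\label{tab}
\end{table}

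Both sides of Theorem \ref{th:main} come from one count. Take a grid of mesh $r$ in a region of size $d$. Sampling its edges at spacing $\epsilon$ takes about $(d/r)^N(r/\epsilon)$ queries. This suffices to refine a potential from scale $d$ to scale $r$ with an additional error of about $2\epsilon$. With far fewer queries, an adversary can force an additional error of about $2\epsilon$ along a segment of length $r$, and start again from that segment.

\paragraph{Notations.}
We write $\BB(x,r)$ for the closed Euclidean ball, $\Vert e\Vert_\infty=\sup_x\Vert e(x)\Vert$, and $\Lip(e)$ for the Lipschitz constant of $e$. Matrices carry the operator norm. Hessians of $C^{1,1}$ functions are understood almost everywhere. The convex conjugate of $\psi$ is $\psi^*$.

\section{Optimization background}

\subsection{Proximal operators and their potentials}
A function belongs to $\cS_{\mu,L}$ if and only if it is $C^{1,1}$ and $\mu\Id\preceq\nabla^2\psi\preceq L\Id$. By Moreau's theorem \cite[Corollary 10.c]{moreau}, the maps $\nabla\psi$ with $\psi\in\cS_{0,1}$ are exactly the proximal operators of proper l.s.c.\ convex functions, with $\phi=\psi^*-\frac12\Vert\cdot\Vert^2$. If $0<\mu<L<1$, then $\psi\in\cS_{\mu,L}$ means that $\phi$ is $(1/L-1)$-strongly convex and $(1/\mu-1)$-smooth.

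Let $0\leq\mu<L\leq1$ and $\beta=(\mu+L)/2$. We call $g$ \emph{tame} if
\begin{equation}
\Lip(g-\beta\Id)\leq (L-\mu)/2 .
\end{equation}
Gradients of functions in $\cS_{\mu,L}$ are tame. A tame map is $L$-Lipschitz. It is also firmly nonexpansive, since $\Lip(2g-\Id)\leq|2\beta-1|+L-\mu\leq1$.

Replacing $(\psi,g)$ by $(\epsilon^{-2}\psi(\epsilon\,\cdot),\epsilon^{-1}g(\epsilon\,\cdot))$ preserves $\cS_{\mu,L}$ and tameness, and replaces $(R,\epsilon)$ by $(R/\epsilon,1)$. The proofs of Sections \ref{sec:lower} and \ref{sec:upper} therefore assume $\epsilon=1$.

\subsection{A cutoff function}
Let $\chi(x)=\int_{\Vert x\Vert}^\infty(\min\{t-1,3-t\})_+\,dt$. This $C^{1,1}$ function takes values in $[0,1]$, equals $1$ on $\BB(0,1)$ and vanishes outside $\BB(0,3)$. It satisfies $\Vert\nabla\chi\Vert\leq1$ and $\Vert\nabla^2\chi\Vert\leq1$.

\section{Lower bounds for approximations of type (a)}\label{sec:lower}

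In this section we prove the following result, whose constants do not depend on the dimension.

\begin{theorem}\label{th:lower}
Let $N\geq2$, $0\leq\mu<L\leq1$, and $0<K<2m+2$ for an integer $m\geq0$. Set
\[
\eta=\frac{(L-\mu)\min\{1,2m+2-K\}}{80(m+1)^2},\qquad \kappa=\frac{\eta^2}4,\qquad c=\kappa^{m+2}.
\]
Consider a repair with loss $K$ and $q$ queries, required to be correct only on tame inputs.
\begin{enumerate}[label=(\roman*)]
\item If $m=0$, then $R/\epsilon<1/c$.
\item If $m\geq1$ and the repair is deterministic, then $q\geq(cR/\epsilon)^{\alpha_m}$.
\item If $m\geq1$ and the repair is randomized, then $q\geq\eta^2(cR/\epsilon)^{(N-1)/m}$.
\end{enumerate}
\end{theorem}

The proof alternates two moves. One changes the input where the repair does not look, and keeps the true potential. The other changes the true potential and keeps the input.

Set $\theta=1-2(m+1)\eta$ and $\tau=2-40(m+1)\eta$. The choice of $\eta$ gives
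\begin{equation}\label{eq:const}
10(m+1)\eta\leq\frac{L-\mu}2,\qquad 2\theta-6K\eta-24\eta\geq\tau,\qquad (m+1)\tau>K .
\end{equation}
We say that a pair $(\psi,e)$ has \emph{rank $j$} if
\begin{equation}\label{eq:rank}
\Lip(\nabla\psi-\beta\Id)\leq4j\eta,\qquad \Lip(e)\leq6j\eta,\qquad \Vert e\Vert_\infty\leq\theta+2j\eta .
\end{equation}
Its input is $g=\nabla\psi+e$. If $j\leq m+1$, then $(\psi,g)$ is valid and $g$ is tame. For either kind of repair, $\Psi^g-\psi$ is then $K$-Lipschitz in the interior of $\BB(0,R)$.

A unit vector $v$ will be fixed in Lemma \ref{lem:start}. We denote the slope of a function $u$ along $[a,a+dv]$ by
\[
s(u;a,d)=\frac{u(a+dv)-u(a)}d .
\]

\subsection{Shortening a segment and increasing its slope}

\begin{lemma}\label{lem:zoom}
Let $u$ be $K$-Lipschitz on $\BB(a,3d)$, let $0<r\leq\eta d$ and $\Vert y\Vert\leq\eta d$. If $t$ is uniform in $[0,d]$, then
\[
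\EE\,s(u;a+y+tv,r)\geq s(u;a,d)-4K\eta .
\]
\end{lemma}
\begin{proof}
With $k(t)=u(a+y+tv)$, the left-hand side equals
\[
\frac1{dr}\int_0^d\big(k(t+r)-k(t)\big)\,dt=\frac1{dr}\int_0^r\big(k(t+d)-k(t)\big)\,dt .
\]
For $t\in[0,r]$, the values $k(t)$ and $k(t+d)$ are within $2K\eta d$ of $u(a)$ and $u(a+dv)$ respectively.
\end{proof}

The next lemma turns an error $-\theta v$ into an error close to $\theta v$ along most of a segment. It avoids a finite set $F$ by leaving out thin slabs orthogonal to $v$. The number of points that it can avoid is proportional to the length of the segment, which is what gives the exact exponent.

\begin{lemma}\label{lem:tilt}
Let $j\geq0$, $r\geq\eta^{-2}$, $\ell=r/\eta$ and $z\in\RR^N$. Let $F$ be a finite set with $p$ points in $\BB(z,4\ell)$. Suppose that
\begin{equation}\label{eq:half}
\Lip(\nabla\psi-\beta\Id)\leq4j\eta,\qquad \Lip(\tilde e)\leq(6j+2)\eta,\qquad \Vert\tilde e\Vert_\infty\leq\theta+2j\eta,
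\end{equation}
and that $\tilde e(x)=-\theta v$ whenever $x\in\BB(z,3\ell)$ and $\dist(x,F)\geq1/\eta$. Then there is a pair $(\psi',e')$ of rank $j+1$ such that $\nabla\psi'+e'=\nabla\psi+\tilde e$ and
\[
s(\psi-\psi';z,r)\geq2\theta-\frac{8(p+1)}{\eta r}.
\]
\end{lemma}
\begin{proof}
Let $W$ be the union of $\RR\setminus(0,r)$ and of the numbers $\langle y-z,v\rangle$ for $y\in F\cap\BB(z,4\ell)$. Define $h:\RR\to\RR$ by
\[
h(0)=0,\qquad h'(t)=\min\{1,(\eta\,\dist(t,W)-1)_+\}.
\]
Then $0\leq h\leq r$ and $|h''|\leq\eta$. Since $h'=1$ at distance at least $2/\eta$ from $W$, we have $h(r)\geq r-4(p+1)/\eta$. Set
\[
\zeta(x)=h(\langle x-z,v\rangle)\,\chi\Big(\frac{x-z}\ell\Big),\qquad \psi'=\psi-2\theta\zeta,\qquad e'=\tilde e+2\theta\nabla\zeta .
\]
The input is unchanged. The slope bound follows from $\zeta(z)=0$ and $\zeta(z+rv)=h(r)$.

The product rule gives $\Vert\nabla^2\zeta\Vert\leq\eta+2/\ell+r/\ell^2\leq2\eta$. The two Lipschitz constants in \eqref{eq:half} thus increase by at most $4\eta$. It also gives
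\[
\nabla\zeta=\lambda v+w,\qquad \lambda(x)=h'(\langle x-z,v\rangle)\,\chi\Big(\frac{x-z}\ell\Big)\in[0,1],\qquad \Vert w\Vert_\infty\leq\frac r\ell=\eta .
\]
If $\lambda(x)=0$, then $\Vert e'(x)\Vert\leq\Vert\tilde e(x)\Vert+2\eta$. If $\lambda(x)\neq0$, then $x\in\BB(z,3\ell)$. Such a point is at distance at least $1/\eta$ from $F\cap\BB(z,4\ell)$ by the definition of $h'$, and at distance at least $\ell\geq1/\eta$ from the rest of $F$. Hence $\tilde e(x)=-\theta v$ and
\[
\Vert e'(x)\Vert\leq\theta|2\lambda(x)-1|+2\eta\leq\theta+2\eta .
\]
This proves \eqref{eq:rank} with $j+1$ in place of $j$.
\end{proof}

\subsection{Accumulation of the error}

\begin{definition}
A \textbf{witness} of rank $j\leq m+1$ and length $d$ is a pair $(\psi,e)$ of rank $j$ and a point $a$ such that $\BB(a,3d)$ lies in the interior of $\BB(0,R)$ and, with $g=\nabla\psi+e$,
\[
s(\Psi^g-\psi;a,d)\geq j\tau .
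\]
\end{definition}

By \eqref{eq:const}, no witness of rank $m+1$ exists. We obtain a witness of rank one from a shear, whatever the number of queries.

\begin{lemma}\label{lem:start}
If $\eta^{-2}\leq r\leq\kappa R/4$, then for some unit vector $v$ there is a witness of rank $1$ and length $r$.
\end{lemma}
\begin{proof}
Let $b_1,b_2$ be the first two basis vectors, $d=R/4$ and $\ell=r/\eta$. Take
\[
\psi=\frac\beta2\Vert\cdot\Vert^2,\qquad \tilde e(x)=\theta\max\{-1,\min\{1,\eta x_2\}\}\,b_1 .
\]
They satisfy \eqref{eq:half} with $j=0$. Let $\tilde g=\nabla\psi+\tilde e$ and $u=\Psi^{\tilde g}-\psi$. Choose $v\in\{b_1,-b_1\}$ so that $s(u;a,d)\geq0$ for $a=-dv/2$.

We have $\tilde e=-\theta v$ on one of the half-spaces $\{\pm x_2\geq1/\eta\}$. Choose $y=\pm4\ell b_2$ in that half-space. As $\Vert y\Vert\leq\eta d$, Lemma \ref{lem:zoom} gives $z=a+y+tv$ with $t\in[0,d]$ and $s(u;z,r)\geq-4K\eta$. The ball $\BB(z,3\ell)$ lies in the same half-space. Lemma \ref{lem:tilt} with $F=\emptyset$ gives a pair of rank $1$ with input $\tilde g$ and
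\[
s(\Psi^{\tilde g}-\psi';z,r)\geq2\theta-8\eta-4K\eta\geq\tau .
\]
Finally, $\BB(z,3r)\subset\BB(a,3d)\subset\BB(0,7R/8)$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that there is a witness of rank $j\leq m$ and length $d$. Let $\eta^{-2}\leq r\leq\kappa d$, and assume that
\begin{align}
q\Big(\frac r{\kappa d}\Big)^{N}&\leq\eta^2r &&\text{if the repair is deterministic,}\label{eq:D}\\
q\Big(\frac r{\kappa d}\Big)^{N-1}&\leq\eta^2 &&\text{if the repair is randomized.}\label{eq:R}
\end{align}
Then there is a witness of rank $j+1$ and length $r$.
\end{lemma}
\begin{proof}
Let $(\psi,e,a)$ be the witness, $g$ its input and $\ell=r/\eta$. Note that $4\ell/(\eta d)=r/(\kappa d)$. For an $\eta$-Lipschitz function $\omega:\RR^N\to[0,1]$, to be chosen below, put
\[
\tilde e=(1-\omega)e-\omega\theta v,\qquad \tilde g=\nabla\psi+\tilde e,\qquad \tilde u=\Psi^{\tilde g}-\psi .
\]
Since $\Vert e+\theta v\Vert_\infty\leq2$, the pair $(\psi,\tilde e)$ satisfies \eqref{eq:half}. In particular it has rank $j+1$, so $\tilde u$ is $K$-Lipschitz. The new point will be $z=a+y+tv$ with $\Vert y\Vert\leq\eta d$ and $t\in[0,d]$, which ensures $\BB(z,3r)\subset\BB(a,3d)$.

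\emph{Deterministic repairs.} Let $F$ be the set of points queried by the calls at $a$ and $a+dv$ on input $g$. It has at most $2q$ elements. Take $\omega=\min\{1,\eta\,\dist(\cdot,F)\}$. Then $\tilde g=g$ on $F$, so these two calls run identically on both inputs. Hence $s(\tilde u;a,d)\geq j\tau$.

Draw $y$ uniformly in $\BB(0,\eta d)$ and, independently, $t$ uniformly in $[0,d]$. Let $p(z)$ be the number of points of $F$ in $\BB(z,4\ell)$. Comparing volumes and using \eqref{eq:D}, we get $\EE\,p(z)\leq2\eta^2r$. Lemma \ref{lem:zoom} and $r\geq\eta^{-2}$ now give
\[
\EE\Big[s(\tilde u;z,r)-\frac{8(p(z)+1)}{\eta r}\Big]\geq j\tau-4K\eta-24\eta .
\]
Choose $z$ for which the bracket is at least the right-hand side. Lemma \ref{lem:tilt} gives a pair of rank $j+1$ with input $\tilde g$, and \eqref{eq:const} gives $s(\Psi^{\tilde g}-\psi';z,r)\geq(j+1)\tau$.

\emph{Randomized repairs.} Draw $y$ uniformly in $\BB(0,\eta d)\cap v^\perp$. Let $\Delta_y$ be the line $a+y+\RR v$, and take
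\[
\omega=\min\{1,(4-\dist(\cdot,\Delta_y)/\ell)_+\}.
\]
Fix $x\in[a,a+dv]$ and run the repair at $x$ on $g$ and on $\tilde g$ with the same seed. The queries of the first run are independent of $y$. By a comparison of volumes in $v^\perp$ and \eqref{eq:R}, the probability that one of them lies within $4\ell$ of $\Delta_y$ is at most $\eta^2$. Outside this event the two runs coincide. Both inputs are valid for $\psi$, so the Cauchy--Schwarz inequality gives
\[
\EE\Vert A^{\tilde g}(x)-A^g(x)\Vert\leq2K\eta ,
\]
where the expectation is over $y$ and the seed. Integrating the mean outputs along $[a,a+dv]$ yields $\EE\,s(\tilde u;a,d)\geq j\tau-2K\eta$.

By Lemma \ref{lem:zoom}, there are $y$ and $t$ with $s(\tilde u;z,r)\geq j\tau-6K\eta$. Since $z\in\Delta_y$, we have $\tilde e=-\theta v$ on $\BB(z,3\ell)$. Lemma \ref{lem:tilt} with $F=\emptyset$ and \eqref{eq:const} give the new witness.
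\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
For $0\leq i\leq m$, set $d_i=\eta^{-2}\kappa^{i-m}n_i$, where
\[
n_i=q^{1-\nu^{m-i}}\ \text{ (deterministic case)},\qquad n_i=(q/\eta^2)^{(m-i)/(N-1)}\ \text{ (randomized case)}.
\]
Then $d_i\geq\eta^{-2}$ and $d_i/(\kappa d_{i-1})=n_i/n_{i-1}\leq1$. In the deterministic case, $q(n_i/n_{i-1})^N=n_i\leq\eta^2d_i$. In the randomized case, $q(n_i/n_{i-1})^{N-1}=\eta^2$. Lemma \ref{lem:step} thus applies with $(d,r)=(d_{i-1},d_i)$ for $1\leq i\leq m$.

If $d_0\leq\kappa R/4$, Lemma \ref{lem:start} and these $m$ steps produce a witness of rank $m+1$, which is impossible. Hence $d_0>\kappa R/4$, that is, $n_0>cR$. This gives the three statements.
\end{proof}

\section{An optimal deterministic repair}\label{sec:upper}

We now build a potential on $m$ successive scales, losing slightly more than $2\epsilon$ at each one.

\begin{theorem}\label{th:upper}
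Let $N\geq2$, $0\leq\mu<L\leq1$, $\delta>0$, and $K>2m$ for an integer $m\geq1$. There is $C=C(N,m,K,\delta)$ such that, for all $R\geq\epsilon$, some deterministic repair has loss $K$ and uses at most $C(R/\epsilon)^{\alpha_m}$ queries. On valid inputs, $\Psi^g$ is the restriction to $\BB(0,R)$ of a function in $\cS_{\mu-\delta,L+\delta}$, and the same queries determine $\nabla\Psi^g(x)$.
\end{theorem}

If $0<\mu<L<1$, we may take $\delta=\min\{\mu,1-L\}$. By Moreau's theorem, $\nabla\Psi^g$ then coincides on the ball with the proximal operator of a convex function.

In this section, $\eta\in(0,\min\{1,\delta/3\})$ is chosen so small that the sequence
\[
K_0=0,\qquad K_i=(1+\eta)(K_{i-1}+2+3\eta)
\]
satisfies $K_m\leq K$. Constants in $O(\cdot)$ depend only on $N,m,K,\delta$. After multiplying $R$ by a constant, we may assume $R\geq5K/\eta$.

Let $Q=[-3R,3R]^N$, $d_0=3R$ and $Y_0=\{0\}$. For $1\leq i\leq m$, let $d_i$ be the largest power of two not exceeding $R^{\alpha_m(1-\nu^{m-i})}$, and let $Y_i=d_i\mathbb Z^N\cap Q$. These grids are nested. Every point of $Q$ differs from a point of $Y_i$ by at most $d_i$ in each coordinate. Moreover $d_m=1$ and
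\begin{equation}\label{eq:count}
(d_{i-1}/d_i)^Nd_i=O(R^{\alpha_m}),\qquad 1\leq i\leq m .
\end{equation}

\subsection{Potentials on coarse grids}

Join two points of $Y_i$ by an edge if their distance is at most $Td_i$, where $T=8\sqrt N/\eta$. Any $x,y\in Y_i$ are then joined by a path of length at most $(1+\eta)\Vert x-y\Vert$. Indeed, if they are not adjacent, cut $[x,y]$ into pieces of length between $Td_i/4$ and $Td_i/2$ and move the cut points to the grid. Each piece grows by at most $2\sqrt Nd_i=\eta Td_i/4$.

For an oriented edge $(y,y')$, let $I(y,y')$ be the midpoint Riemann sum for the line integral of $g$, with $\lceil\Vert y-y'\Vert/\eta\rceil$ equal pieces. It costs $O(d_i)$ queries. As $\nabla\psi$ is nonexpansive,
\begin{equation}\label{eq:edge}
|I(y,y')-\psi(y')+\psi(y)|\leq(1+\eta)\Vert y-y'\Vert .
\end{equation}
Set $\Psi_0(0)=0$. For $1\leq i\leq m-1$ and $x\in Y_i$, define
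\begin{equation}\label{eq:path}
\Psi_i(x)=\min\Big\{\Psi_{i-1}(y_0)+\sum_{k=1}^n\Big(I(y_{k-1},y_k)+(K_{i-1}+1+2\eta)\Vert y_k-y_{k-1}\Vert\Big)\Big\},
\end{equation}
where the minimum is over paths $y_0,\dots,y_n$ in $Y_i$ with $n\geq0$, $y_0\in Y_{i-1}$ and $y_n=x$.

\begin{lemma}\label{lem:grid}
Let $(\psi,g)$ be valid and $0\leq i\leq m-1$. Then $u_i=\Psi_i-\psi$ is $K_i$-Lipschitz on $Y_i$. If $i\geq1$, the minimum in \eqref{eq:path} can be restricted to paths of length at most $2K\sqrt Nd_{i-1}/\eta$.
\end{lemma}
\begin{proof}
We use induction, the case $i=0$ being trivial. Subtract $\psi(x)$ from \eqref{eq:path} and telescope. Then $u_i(x)$ is the minimum of $u_{i-1}(y_0)$ plus a sum of edge weights. By \eqref{eq:edge}, the ratio of the weight of an edge to its length lies in $[K_{i-1}+\eta,\,K_{i-1}+2+3\eta]$. The weights are positive, so the minimum is attained. Appending a nearly straight path from $x$ to $x'$ gives $u_i(x')\leq u_i(x)+K_i\Vert x-x'\Vert$.

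Choose $\bar y\in Y_{i-1}$ with $\Vert x-\bar y\Vert\leq\sqrt Nd_{i-1}$. Then $u_i(x)\leq u_{i-1}(\bar y)+K\sqrt Nd_{i-1}$. By the induction hypothesis, a path of length $\ell$ has value at least
\[
u_{i-1}(\bar y)-K_{i-1}(\ell+\sqrt Nd_{i-1})+(K_{i-1}+\eta)\ell .
\]
An optimal path therefore satisfies $\eta\ell\leq2K\sqrt Nd_{i-1}$.
\end{proof}

\subsection{Regularity at the finest scale}

Smoothing the final potential would add an error of order $\epsilon$ and move the thresholds. We instead impose the curvature bounds while fitting the last scale.

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $d=d_{m-1}$ and $D=Bd$, for a constant $B\geq1$ to be chosen. Take a smooth nonnegative partition of unity $(\pi_z)_{z\in D\mathbb Z^N}$, obtained by translating and dilating a fixed function, with $\pi_z$ supported in $z+[-D,D]^N$. Then
\[
\sum_z\Vert\nabla\pi_z\Vert=O(1/D),\qquad \sum_z\Vert\nabla^2\pi_z\Vert=O(1/D^2).
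\]
We keep the indices $z$ for which the support of $\pi_z$ meets $Q$. Let $Q_z=Q\cap(z+[-2D,2D]^N)$, and fix an $\eta$-net $X_z$ of $Q_z$ with $O(D^N)$ points.

\emph{Local potentials.} Set $M=K^2\sqrt N/\eta$. Consider the functions $G\in\cS_{\mu-\eta,L+\eta}$ such that
\begin{equation}\label{eq:fit}
|G-\Psi_{m-1}|\leq M\ \text{ on }Y_{m-1}\cap Q_z,\qquad \Vert\nabla G-g\Vert\leq K_{m-1}+1\ \text{ on }X_z .
\end{equation}
There is at least one. To see this, extend $u_{m-1}$ to a $K_{m-1}$-Lipschitz function on $\RR^N$ \cite{mcshane}, and convolve it with the centered Gaussian of covariance $(K/\eta)^2\Id$. The result $\bar u$ satisfies $\Vert\nabla\bar u\Vert\leq K_{m-1}$ and $\Vert\nabla^2\bar u\Vert\leq\eta$, and it is within $M$ of $u_{m-1}$ on $Y_{m-1}$. Hence $G=\psi+\bar u$ satisfies \eqref{eq:fit}.

The solutions form a closed convex subset of $L^2$ of the standard Gaussian measure. Let $G_z$ be the solution of least norm. It depends only on $z$ and on the finite data in \eqref{eq:fit}, so all calls that use $G_z$ obtain the same function. The map $\nabla G_z-\nabla\psi$ is $2$-Lipschitz and has norm at most $K_{m-1}+2$ on $X_z$. Therefore
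\begin{equation}\label{eq:local}
\Vert\nabla G_z-\nabla\psi\Vert\leq K_{m-1}+2+2\eta\quad\text{on }Q_z .
\end{equation}

\emph{Quality and regularity.} Define $\Psi^g=\sum_z\pi_zG_z$ on $Q$. Let $x\in Q$ lie in the supports of $\pi_z$ and $\pi_{z'}$. The convex set $Q_z\cap Q_{z'}$ contains a point of $Y_{m-1}$ within $\sqrt Nd$ of $x$. By \eqref{eq:fit} and \eqref{eq:local},
\[
|G_z(x)-G_{z'}(x)|\leq2M+2K\sqrt Nd,\qquad \Vert\nabla G_z(x)-\nabla G_{z'}(x)\Vert\leq2K .
\]
The derivatives of the $\pi_z$ sum to zero and $d\geq1$. The product rule thus gives
\[
\nabla\Psi^g=\sum_z\pi_z\nabla G_z+O(1/B),\qquad \nabla^2\Psi^g=\sum_z\pi_z\nabla^2G_z+O(1/B),
\]
with constants independent of $B$. Fix $B$ so that both remainders have norm at most $\eta$. On $Q$ we obtain
\[
\Vert\nabla\Psi^g-\nabla\psi\Vert\leq K_{m-1}+2+3\eta\leq K,\qquad (\mu-2\eta)\Id\preceq\nabla^2\Psi^g\preceq(L+2\eta)\Id .
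\]

\emph{Extension.} Let $u=\Psi^g-\psi$. The function $\psi+u(0)+\chi(\cdot/R)(u-u(0))$ is defined on $\RR^N$ and equals $\Psi^g$ on $\BB(0,R)$. Its Hessian is within $5K/R\leq\eta$ of a convex combination of $\nabla^2\Psi^g$ and $\nabla^2\psi$. It therefore belongs to $\cS_{\mu-\delta,L+\delta}$. The repair does not need to compute this extension.

\emph{Number of queries.} The value and the gradient of $\Psi^g$ at $x$ involve at most $3^N$ functions $G_z$. These require $O(d_{m-1}^N)$ values of $g$, and the values of $\Psi_{m-1}$ within distance $O(d_{m-1})$ of $x$. By Lemma \ref{lem:grid} and downward induction on $i$, the latter require only the edges of $Y_i$ within distance $O(d_{i-1})$ of $x$, for $1\leq i\leq m-1$. There are $O((d_{i-1}/d_i)^N)$ such edges, each costing $O(d_i)$ queries. The total is $O(R^{\alpha_m})$ by \eqref{eq:count}.
\end{proof}

\section{Consequences for inexact proximal operators}\label{sec:cons}

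\subsection{Quality under a limited number of queries}

\begin{corollary}\label{cor:budget}
Let $N\geq2$ and $0\leq\mu<L\leq1$.
\begin{enumerate}[label=(\roman*)]
\item There are no finite $q$ and $K$ for which repairs, deterministic or randomized, exist for all $R/\epsilon$. In particular, no repair works on the whole space.
\item If deterministic repairs with a fixed loss $K$ use $O((R/\epsilon)^2)$ queries as $R/\epsilon\to\infty$, then $K\geq2(N-1)\log2$. Such repairs exist whenever $K>2\lceil N\log2\rceil$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:lower} with $m=\lfloor K/2\rfloor$ and let $R/\epsilon\to\infty$. This proves (i). In (ii) it forces $m\geq1$ and $\alpha_m\leq2$, that is, $\nu^m\leq1/2$. Both claims then follow from $e^{-1/(N-1)}\leq\nu\leq e^{-1/N}$ and Theorem \ref{th:upper}.
\end{proof}

\begin{remark}
Regularity alone is much cheaper. On $\cS_{1/4,3/4}$, return $g(x+4\epsilon Z)$ with $Z$ standard Gaussian. The mean of this output differs from $\Id/2$ by a $\frac12$-Lipschitz map, so it is firmly nonexpansive. The root-mean-square error is at most $(1+3\sqrt N)\epsilon$ on all of $\RR^N$, with one query. By Corollary \ref{cor:budget}, no such guarantee is possible if the mean must be a gradient.
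\end{remark}

\subsection{Approximations of types (b), (c) and (e)}

For a convex function $f$, let $\partial_\epsilon f(x)$ be the set of $w$ such that $f(y)\geq f(x)+\langle w,y-x\rangle-\epsilon$ for all $y$. For convex $\phi$, the following approximations are within $\sigma$ of $\prox_\phi$ \cite[Propositions 5, 9 and 17]{lv}:
\begin{itemize}
\item[(b)] $g(x)=\prox_\phi(x+r(x))$ with $\Vert r\Vert_\infty\leq\epsilon$, where $\sigma=\epsilon$;
\item[(c)] $x-g(x)\in\partial_\epsilon\phi(g(x))$, where $\sigma=\sqrt\epsilon$;
\item[(e)] $g(x)\in\partial_\epsilon\psi(x)$, where $\sigma=\sqrt{2\epsilon}$.
\end{itemize}
A deterministic repair with loss $K$ for one of these types must make $\Psi^g-\psi$ a $K\sigma$-Lipschitz function on $\BB(0,R)$, for every proper l.s.c.\ convex $\phi$ and every input of that type.

\begin{corollary}
Let $N\geq2$, $R\geq\sigma$, and let $m\geq1$ be an integer. For types (b) and (e), if $2m<K<2m+2$, the least number of queries is of order $(R/\sigma)^{\alpha_m}$, with constants depending on $N$ and $K$. For type (c), this upper bound holds if $K>2m$, and this lower bound holds if $\sqrt2K<2m+2$.
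\end{corollary}
\begin{proof}
The upper bounds follow from Theorem \ref{th:upper} with precision $\sigma$. For the lower bounds, we use that a differentiable $k$-strongly convex function $f$ satisfies
\begin{equation}\label{eq:sub}
\nabla f(x)+w\in\partial_{\Vert w\Vert^2/(2k)}f(x).
\end{equation}
Let $\psi\in\cS_{\mu,1}$ with $\mu>0$, and let $\Vert g-\nabla\psi\Vert_\infty\leq\epsilon'$. The map $\nabla\psi$ has the $1/\mu$-Lipschitz inverse $\nabla\psi^*$, so $g$ is of type (b) if $\epsilon'=\mu\epsilon$. By \eqref{eq:sub}, it is of type (e) if $\epsilon'=\sqrt{2\mu\epsilon}$. In both cases $\sigma/\epsilon'\to1$ as $\mu\uparrow1$.

If $\psi\in\cS_{\mu,1-\mu}$ with $0<\mu<1/2$, then $\phi$ is differentiable and $\mu/(1-\mu)$-strongly convex. Moreover
\[
\Vert x-g(x)-\nabla\phi(g(x))\Vert=\Vert x-\nabla\psi^*(g(x))\Vert\leq\epsilon'/\mu .
\]
By \eqref{eq:sub}, $g$ is of type (c) if $\epsilon'=\sqrt{2\mu^3\epsilon/(1-\mu)}$. Here $\sigma/\epsilon'\to\sqrt2$ as $\mu\uparrow1/2$.

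In each case, the repair is also a repair for type (a) on the class considered, with precision $\epsilon'$ and loss $K\sigma/\epsilon'$. Choose $\mu$ so that this loss is below $2m+2$, and apply Theorem \ref{th:lower}.
\end{proof}

\section{Conclusion}

Having a potential is a stronger property than the three criteria of \cite{lv}, and we have measured what it costs to add it from evaluations alone. For deterministic evaluation of the potential, the optimal exponent of $R/\epsilon$ is a step function of the loss, with jumps at the even integers. A quadratic number of queries already forces a loss proportional to the dimension. This supports building the potential into the approximation from the start, as type (d) does.

These are worst-case results about operators evaluated without memory. They do not say that iterating $g$ fails: for $L<1$, our hard inputs are contractions. The constant in the upper bound grows at least exponentially with $N$, and we have not counted arithmetic operations.

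Three cases remain open. We do not know the deterministic cost when $K$ is an even integer. For randomized repairs, the exponent lies between $(N-1)/m$ and $\alpha_m$, which differ by at most one. For type (c), a factor $\sqrt2$ separates the thresholds of our two bounds.

\end{document}
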